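# Crowd Access Networks: Independence Is Best

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourcing practice holds that independent workers are worth more than correlated workers of the same accuracy. We prove this diversity principle for binary tasks whenever the dependencies form a ferromagnetic Ising network without external field. The graph is arbitrary, and so are the number of latent variables and the interaction strengths. Replacing any worker by an independent one of the same accuracy never lowers the information gain, for any prior. The same holds for every Rényi divergence. Moreover, $n$ correlated workers with accuracies bounded away from one can be simulated exactly from their independent counterparts and $O(\sqrt{n\log n})$ further votes, so the comparison extends to all loss functions. Earlier domination results of this kind were confined to trees. Positive dependence alone does not suffice. Our counterexamples also refute the submodularity and approximation theorems stated for the Access Path Model.

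## 1 Introduction

Workers who consult the same source tend to make the same mistakes. Nushi et al. (2015) model this with the **Access Path Model** (APM), a tree in which the truth influences latent access paths and each path influences its workers. They argue that plans should spread votes over independent paths, and that Naïve Bayes is overconfident because it ignores correlation.

Behind both claims is the belief that positive correlation can only destroy information. This is not automatic. A requester who knows the dependencies can learn from the pattern of agreement, and we will see crowds for which this is worth arbitrarily more than independence. Real dependencies also rarely form a tree.

**Example 1.** *A hospital asks a panel whether a scan is abnormal. Some members share a guideline, some share a software tool, and several have discussed the case. The hospital knows each member's accuracy, but not who influences whom. Could this panel be more informative than an independent panel with the same accuracies?*

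We show that it cannot, provided that the influences are pairwise, favor agreement, and treat the two answers alike.

### 1.1 Contributions

Evans, Kenyon, Peres, and Schulman (2000) proved that, on a tree of symmetric binary channels, correlated observations can be simulated from independent ones. Their argument splits the tree at its branch points and does not apply to graphs with cycles.

| | Network | Criterion | Extra independent votes |
|---|---|---|---|
| Evans et al. | trees | every loss | none |
| Theorem 1 | any graph | information gain, Rényi divergences | none |
| Theorem 2 | any graph | every loss | $O(\sqrt{n\log n})$ |
| Theorem 3 | any graph | every loss, adaptive plans | one per query |

- **A diversity theorem.** Making any one worker independent never decreases information gain.
- **Exact simulation.** A correlated crowd is a randomized function of an independent crowd that is larger by a vanishing fraction.
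- **Limits of the principle.** It fails by an unbounded factor for biased or three-valued access paths. Information gain is not submodular even in the symmetric APM.

## 2 Problem Statement

A task is a random variable $Y\in\{+,-\}$. An observation $X$ has laws $P^+$ and $P^-$ under the two answers. Logarithms are natural.

**Problem 1 (Value of Diversity).** *Given the accuracies of the workers in a plan, determine the largest information gain $\mathrm{IG}(Y;X)=H(Y)-H(Y|X)$ that their dependencies can produce.*

**Quality criteria.** The entropy $H(Y|X)$ is the least expected negative log-likelihood of any predictor. Error exponents are governed by the Rényi divergences
$$D_\gamma(X)=\frac1{\gamma-1}\log\sum_xP^+(x)^\gamma P^-(x)^{1-\gamma},$$
extended by continuity to $\gamma=1,\infty$. Accuracy is governed by the least weighted errors
$$R_t(X)=\sum_x\min\{P^+(x),\,tP^-(x)\},\qquad t>0.$$

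**Problem 2 (Crowd Simulation).** *Determine how many independent workers suffice to match a correlated crowd for every prior and every loss.*

We say that $X'$ *simulates* $X$ if some randomized map, which does not see $Y$, sends the law of $X'$ to the law of $X$ under both answers. Every decision rule based on $X$ can then be reproduced from $X'$. By Blackwell (1953), $X'$ simulates $X$ if and only if $R_t(X')\le R_t(X)$ for all $t>0$.

## 3 Access Networks

An **access network** is a finite vertex set with a distinguished vertex $o$ and finite couplings $J_{uv}\ge0$. The vertices carry values $\sigma_u=\pm1$ with law
$$P(\sigma)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v\Big).$$
The task is $Y=\sigma_o$, and $P^\pm$ is the law given $Y=\pm$. These conditional laws may be combined with any prior on $Y$.

A **plan** is a set $S$ of $n$ vertices other than $o$. It reveals the votes $X_S=(\sigma_k)_{k\in S}$, and all other vertices stay latent. Worker $k$ has accuracy
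$$p_k=P^+(\sigma_k=+)=P^-(\sigma_k=-)\in[\tfrac12,1)$$
and log-odds $\rho_k=\log\frac{p_k}{1-p_k}$.

**Access path models.** A binary APM with symmetric error rates in $(0,\frac12]$ is an access network on a tree of depth two. General networks also allow nested paths, correlated paths, workers who use several paths, and direct influence between workers.

**The independent crowd.** Let $\hat X_k$ equal $Y$ with probability $p_k$, independently of everything else given $Y$. Then $\hat X_S$ is the Naïve Bayes model with the true individual accuracies.

## 4 The Value of Diversity

### 4.1 Information gain

**Theorem 1.** *In every access network, for every plan $S$, worker $k\notin S$, prior on $Y$, and order $\gamma\in(0,\infty]$,*
$$\mathrm{IG}(Y;X_S,X_k)\le \mathrm{IG}(Y;X_S,\hat X_k),\qquad D_\gamma(X_S,X_k)\le D_\gamma(X_S,\hat X_k).$$
*Consequently $\mathrm{IG}(Y;X_S)\le\mathrm{IG}(Y;\hat X_S)$ and $D_\gamma(X_S)\le D_\gamma(\hat X_S)$.*

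Independent crowds are themselves access networks, so this solves Problem 1 exactly.

*Sketch of Theorem 1.* The comparison can fail once the other votes are fixed, so it cannot be made outcome by outcome. We use an inequality of Ding, Song, and Sun to bound the failure at each outcome by two correction terms. They are chosen so that, after integration over $t$, their sums are covariances of monotone functions. The FKG inequality then gives the sign. See Appendix A.

**Overconfidence.** Every predictor has true expected negative log-likelihood at least $H(Y|\hat X_S)$. This is the value that Naïve Bayes forecasts for itself, so its forecast is never pessimistic.

**Certified plans.** The function $S\mapsto\mathrm{IG}(Y;\hat X_S)$ is monotone and submodular (Krause and Guestrin 2005). For unit costs, let $G$ be the greedy plan for this function. By Theorem 1 and the bound of Nemhauser, Wolsey, and Fisher (1978), every plan $S$ within the same budget satisfies
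$$\mathrm{IG}(Y;X_S)\le \frac{\mathrm{IG}(Y;\hat X_G)}{1-1/e}.$$
This certificate needs no knowledge of the network. If the workers in $G$ are conditionally independent, then $G$ is a $(1-1/e)$-approximation for the true objective.

### 4.2 Arbitrary decisions

For a plan $S$, put
$$\Lambda=\sum_{k\in S}\rho_k,\qquad \kappa=\log(3+3\Lambda),\qquad v=\max\Big\{\Big(\sum_{k\in S}\rho_k^2\Big)^{1/2},\,4\sqrt\kappa\Big\}.$$

**Theorem 2.** *In every access network, $X_S$ is simulated by $\hat X_S$ together with one further independent vote of log-odds $L=17v\sqrt\kappa$.*

*In particular, fix $p_0,p_{\max}\in(\frac12,1)$. If all $p_k\le p_{\max}$, then $X_S$ is simulated by $\hat X_S$ and $O(\sqrt{n\log n})$ further independent workers of accuracy $p_0$. The constant depends only on $p_0$ and $p_{\max}$.*

The simulation is exact, so it also compares error probabilities that are exponentially small.

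*Sketch of Theorem 2.* The proof of Theorem 1 gives $R_t(X_S)\ge R_t(\hat X_S)/(1+\Lambda)$. For moderate $t$, the extra vote recovers this factor. For large $t$, we compare $1-R_t$ using Rényi orders above one. See Appendix B.

For small crowds and adaptive requesters there is a simpler bound.

**Theorem 3.** *Consider a strategy that queries distinct workers of an access network, choosing each from the earlier answers. Its transcript can be simulated by replacing each query to a worker $k$ with two independent votes of accuracy $p_k$.*

The proof is in Appendix C.

## 5 Limits of the Principle

Throughout this section $Y$ is uniform and $h$ is the binary entropy. A symmetric vote of accuracy $(1+\theta)/2$ has information gain at most $\theta^2$. Information gain is subadditive over conditionally independent votes.

**Counterexample 1: Biased access paths.** Take a small $\delta>0$ and $n=\lceil2\log_2(1/\delta)\rceil$. A binary access path is active with probability $\delta$ if $Y=+$, and never if $Y=-$. Its $n$ workers all vote $+$ when it is active. Otherwise they toss independent fair coins.

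A unanimous $+$ has probability at least $\delta/2$. Given this event, $Y=-$ has probability at most $\delta$. Hence
$$\mathrm{IG}(Y;X_S)\ge\tfrac\delta2\big(\log2-h(\delta)\big).$$
A single vote has likelihood ratios $1\pm\delta$, so it is simulated by a symmetric vote of accuracy $(1+\delta)/2$. Independent workers with the same confusion matrices therefore yield at most $n\delta^2$. Correlation wins by an unbounded factor.

Now add a second path, equal to $Y$, whose workers have accuracy $\frac12+\delta$. Use unit costs and budget $n$. While the first path is unused, a vote from the second has strictly larger marginal gain. Greedy selection thus never enters the first path and obtains at most $4n\delta^2$. Its approximation ratio tends to zero, contrary to Theorem 2 of Nushi et al.

**Counterexample 2: Three-valued access paths.** Let $Z=Y$ with probability $\delta$, and $Z=0$ otherwise. The same $n$ workers copy $Z$ when it is nonzero and toss fair coins otherwise. This model is symmetric, and the votes are positively associated given $Y$.

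Unanimity has probability at least $\delta$ and is wrong with conditional probability at most $\delta$. The gain is at least $\delta(\log2-h(\delta))$, against at most $n\delta^2$ for the independent crowd.

**Counterexample 3: Submodularity.** Take a symmetric binary APM with one path $Z$ and $E[YZ]=\tau$. With $m=E[Z|X_S]$,
$$\mathrm{IG}(Y;X_S)=\tfrac12\tau^2E[m^2]+O(\tau^4).$$
At posterior mean $m$, a vote of correlation $\varepsilon$ with $Z$ raises the expected value of $m^2$ by
$$\Gamma(m)=\frac{\varepsilon^2(1-m^2)^2}{1-\varepsilon^2m^2}.$$
By Taylor expansion, a second such vote raises it by
$$\Gamma(m)+\varepsilon^4(1-m^2)^2(6m^2-2)+O(\varepsilon^5).$$
After one worker who agrees with $Z$ with probability $0.9$, we have $m^2=0.64$. For small $\varepsilon$, and then small $\tau$, the second weak vote gains more than the first.

This contradicts Theorem 1 of Nushi et al. Their Lemma 1 compares two plans after raising both to the same number of votes. Diminishing returns requires adding one vote to each.

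## 6 Related Work

**Information on graphs.** Evans et al. (2000) used tree domination to bound the information of a set of spins by the sum of their individual informations, and asked about other graphs. Abbe and Boix-Adserà (2019) and Polyanskiy and Wu (2018) give related path and percolation bounds for synchronization models. The sum bound follows from Theorem 1, but it says nothing once the sum exceeds one bit. Domination stays informative for arbitrarily reliable crowds.

**Correlated voters.** Ladha (1992) studies majority voting under correlation, and Clemen and Winkler (1985) study dependent Gaussian sources. Cheng and Börgers (2026) study diversity of signals through Blackwell's order. Balasubramanian, Podkopaev, and Kasiviswanathan (2026) model language-model judges by Ising models and show that dependence can itself carry class information. Our couplings do not depend on the class.

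**Comparison of experiments.** Mu, Pomatto, Strack, and Tamuz (2021) pass from Rényi domination to Blackwell domination for many independent repetitions. Theorem 2 makes such a passage for a single dependent sample. Its tilting argument is that of Shannon, Gallager, and Berlekamp (1967). Writing divergences as integrals of weighted errors is also classical (Liese and Vajda 2006).

## 7 Conclusion

Among ferromagnetic crowds with given accuracies, the independent crowd maximizes information gain and every Rényi divergence. With a vanishing fraction of extra votes, it is at least as good for every decision problem. We have not determined whether the extra vote in Theorem 2 can be removed on graphs with cycles.

## A Proof of Theorem 1

We use two published facts about finite Ising ferromagnets. Write $\langle\cdot\rangle_f$ for expectation after adding $\sum_u f_u\sigma_u$ to the exponent. An infinite field fixes a spin.

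- **FKG** (Fortuin, Kasteleyn, and Ginibre 1971). Under any field, increasing functions have nonnegative covariance. Hence the conditional mean of a spin increases with the spins conditioned on.
- **DSS** (Ding, Song, and Sun 2022, Theorem 1.1). Let $f_u\in[-\infty,\infty]$ and $e_u\in[0,\infty]$, with $\min\{|f_u|,e_u\}<\infty$ for all $u$. Then every vertex $k$ satisfies
$$\langle\sigma_k\rangle_{f+e}-\langle\sigma_k\rangle_{f-e}\le\langle\sigma_k\rangle_e-\langle\sigma_k\rangle_{-e}.$$

Fix $S$ and $k\notin S$. Put $p=p_k$, $q=1-p$ and $r=p/q$. For an outcome $x$ of $X_S$, define
$$\alpha=P^+(\sigma_k=+\mid x),\qquad \beta=P^-(\sigma_k=+\mid x),$$
$$U(x)=\frac{P^+(x,+)}{P^-(x,+)},\qquad V(x)=\frac{P^+(x,-)}{P^-(x,-)},$$
where the second argument is the value of $\sigma_k$.

**Lemma 1.** *The functions $U$ and $V$ are increasing, $V\le U\le r^2V$, and $0\le\alpha-\beta\le p-q$.*

*Proof.* Both $U$ and $V$ are posterior odds of $\sigma_o$. FKG gives their monotonicity, $V\le U$, and $\beta\le\alpha$.

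Apply DSS with $e=\infty$ at $o$ and zero elsewhere. Let $f$ fix $X_S=x$ and place a finite field $a$ at $k$. This gives
$$\tanh(\tfrac12\operatorname{logit}\alpha+a)-\tanh(\tfrac12\operatorname{logit}\beta+a)\le2(p-q).$$
Taking $a=0$ yields $\alpha-\beta\le p-q$.

Next choose $a$ so that the two arguments are opposite. Since $\operatorname{logit}\alpha-\operatorname{logit}\beta=\log(U/V)$, we obtain
$$\tanh\big(\tfrac14\log(U/V)\big)\le p-q=\tanh(\tfrac12\log r).\qquad\square$$

For fixed $x$ and $t$, write
$$A_\pm=P^+(x,\pm),\quad B_\pm=tP^-(x,\pm),\quad A=A_++A_-,\quad B=B_++B_-.$$
Put $y_1=A_+/B_+=U/t$ and $y_2=A_-/B_-=V/t$, so that $y_2\le y_1\le r^2y_2$. We ignore the finitely many $t$ for which some $y_i$ equals one.

Let $\Delta(t)=R_t(X_S,\hat X_k)-R_t(X_S,X_k)$, and let $\Delta_x(t)$ be the contribution of $x$. The independent vote contributes $\min(pA,qB)+\min(qA,pB)$. Therefore
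$$\Delta_x(t)\le\min\{A,\,B,\,q(A+B)\}-\min(A_+,B_+)-\min(A_-,B_-).\tag{1}$$
Each $\Delta_x$ vanishes outside a compact subinterval of $(0,\infty)$.

**Lemma 2.** *Let $\lambda(y)=1-1/(ry)$ for $1/r<y<1$, and $\lambda(y)=0$ otherwise. Then*
$$\Delta_x(t)\le\lambda(y_2)\,(qA_+-pA_-)+\lambda(1/y_1)\,(qB_--pB_+).$$

*Proof.* Abbreviate $\lambda=\lambda(y_2)$ and $\mu=\lambda(1/y_1)$.

If $y_2>1$ and $y_1\ge r$, then $\lambda=\mu=0$, and the option $B$ in (1) proves the claim. If $y_1<1$ and $y_2\le1/r$, the option $A$ does so.

In all other cases we use the option $q(A+B)$. It suffices to prove
$$q(y_1+1)\le\min(y_1,1)+\lambda qy_1-\mu p,\tag{2}$$
$$q(y_2+1)\le\min(y_2,1)-\lambda py_2+\mu q,\tag{3}$$
and to add these with weights $B_+$ and $B_-$.

**Case i)** $y_2<1<y_1$. Here $1-\lambda=\min\{1,1/(ry_2)\}$ and $1-\mu=\min\{1,y_1/r\}$. Inequalities (2) and (3) become
$$\min\{y_1,\,y_1/(ry_2)\}\le\min\{y_1,r\},\qquad \min\{1,y_1/r\}\le\min\{1,ry_2\}.$$
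Both follow from $y_1\le r^2y_2$.

**Case ii)** $1<y_2\le y_1<r$. Here $\lambda=0$ and $\mu=1-y_1/r$. Then (2) is an equality, and (3) follows from $qy_2\le p$.

**Case iii)** $1/r<y_2\le y_1<1$. Here $\mu=0$ and $\lambda=1-1/(ry_2)$. Then (3) is an equality, and (2) follows from $q\le py_1$. $\square$

Call a weight $g:(0,\infty)\to[0,\infty)$ *admissible* if $tg(t)$ is nonincreasing and $t^2g(t)$ is nondecreasing.

**Lemma 3.** *Every admissible weight satisfies $\int_0^\infty\Delta(t)g(t)\,dt\le0$.*

*Proof.* The substitutions $t=sV$ and $t=U/s$ give
$$F(V):=\int\lambda(V/t)\,g(t)\,dt=\int_1^r\Big(1-\frac sr\Big)\,sV\,g(sV)\,\frac{ds}s,$$
$$M(U):=\int\lambda(t/U)\,t\,g(t)\,dt=\int_1^r\Big(1-\frac sr\Big)\Big(\frac Us\Big)^2g\Big(\frac Us\Big)\frac{ds}s.$$
By admissibility, $F$ is nonincreasing and $M$ is nondecreasing.

Let $I=\mathbf 1\{\sigma_k=+\}$. Its mean is $p$ under $P^+$ and $q$ under $P^-$. Integrating Lemma 2 and summing over $x$ yields
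$$\int\Delta(t)g(t)\,dt\le\operatorname{Cov}_{P^+}\big(F(V),I\big)-\operatorname{Cov}_{P^-}\big(M(U),I\big).$$
By Lemma 1 and FKG, the first covariance is nonpositive and the second is nonnegative. $\square$

Rényi orders above one need a different correction term.

**Lemma 4.** *For $\gamma>1$, we have $\int_0^\infty\Delta(t)\,t^{\gamma-2}dt\le0$.*

*Proof.* Write $y=U/t$. If $y<1$, the option $A$ in (1) gives $\Delta_x\le0$. If $y>r^2$, then $y_2>1$ and the option $B$ does so. This settles the case $r=1$.

Now let $1<y<r^2$. Put $b(y)=1-y/r$, and write
$$c=V/U=(1-\eta_x)r^{-2}+\eta_x,$$
where $\eta_x\in[0,1]$ does not depend on $t$. The third option in (1) gives
$$\Delta_x\le-p\,b(y)B_++\big[q(cy+1)-\min(cy,1)\big]B_-.$$
The bracket is convex in $c$. It equals $q\,b(y)$ at $c=r^{-2}$ and $-p\,b(y)$ at $c=1$. It is therefore at most $(q-\eta_x)b(y)$, and
$$\Delta_x\le b(y)\,(qB_--pB_+-\eta_xB_-).$$
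Each $B_\pm$ carries a factor $t$. Substituting $U/t=re^z$ gives
$$\int_{U/r^2}^U b(U/t)\,t^{\gamma-1}dt=KU^\gamma,$$
$$K=2r^{-\gamma}\int_0^{\log r}\big(\cosh\gamma z-\cosh(\gamma-1)z\big)\,dz\ \ge0.$$
After integration the term containing $\eta_x$ is thus nonpositive. Dropping it and summing over $x$, we find by FKG that
$$\int\Delta(t)\,t^{\gamma-2}dt\le-K\operatorname{Cov}_{P^-}(U^\gamma,I)\le0.\qquad\square$$

*Proof of Theorem 1.* Let the prior be $(\pi,1-\pi)$ with $0<\pi<1$, the other cases being trivial. Direct integration for each outcome gives
$$H(Y|X)=\int_0^\infty R_t(X)\,\frac{\pi(1-\pi)}{t\,(1-\pi+\pi t)}\,dt$$
and
$$\sum_xP^+(x)^\gamma P^-(x)^{1-\gamma}=\begin{cases}\gamma(1-\gamma)\int_0^\infty R_t(X)\,t^{\gamma-2}dt,&0<\gamma<1,\\[2pt] \gamma(\gamma-1)\int_0^\infty(1-R_t(X))\,t^{\gamma-2}dt,&\gamma>1.\end{cases}$$
The entropy weight is admissible, and so is $t^{\gamma-2}$ for $0<\gamma<1$. Lemma 3 covers these cases, Lemma 4 covers $\gamma>1$, and limits give $\gamma=1,\infty$.

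Finally, $\hat X_k$ can be realized as a new leaf attached to $o$ with coupling $\rho_k/2$. The result is again an access network, and the law of the old vertices is unchanged. We may therefore replace the workers one at a time. $\square$

The same iteration of Lemma 3 shows that every admissible $g$ satisfies
$$\int_0^\infty\big(R_t(X_S)-R_t(\hat X_S)\big)g(t)\,dt\ge0.\tag{4}$$

## B Proof of Theorem 2

Let $\xi$ and $\hat\xi$ be the log-likelihood ratios of $X_S$ and $\hat X_S$. Theorem 1 with $\gamma=\infty$, together with symmetry, gives $|\xi|\le\Lambda$. We may thus assume $\Lambda>0$.

All expectations below are conditional on $Y=+$. Write $R(\ell)$, $\hat R(\ell)$ and $R^*(\ell)$ for the weighted errors at $t=e^\ell$ of, respectively, $X_S$, $\hat X_S$, and $\hat X_S$ with the extra vote. For example, $R(\ell)=E\min\{1,e^{\ell-\xi}\}$.

We must prove $R^*\le R$. Symmetry gives $R_t=tR_{1/t}$ for all three observations, and $R(\ell)=1$ for $\ell\ge\Lambda$. So it suffices to treat $0\le\ell<\Lambda$.

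**Lemma 5.** *For $0\le\ell<\Lambda$, we have $R(\ell)\ge\hat R(\ell)/(1+\Lambda)$.*

*Proof.* With $t=e^\ell$, the weight $g(s)=\min\{1/s,\,t/s^2\}$ is admissible. For $a,b>0$,
$$\int_0^\infty\min(a,sb)\,g(s)\,ds=\min(a,tb)\Big(2+\Big|\log\frac a{tb}\Big|\Big).$$
The last factor is at least $2$ for every outcome. For outcomes of $X_S$ it is at most $2+2\Lambda$. Now apply (4). $\square$

*Proof of Theorem 2.* Let $\varphi(s)=\log Ee^{s\hat\xi}$. Under every exponential tilt, $\hat\xi$ is a sum of independent terms in $[-\rho_k,\rho_k]$. Hence $\varphi''\le v^2$. Also, $\varphi'$ increases from $\varphi'(-\frac12)=0$ towards $\Lambda$.

Put $z=\max\{\ell-2v,0\}$. Choose $s\ge-\frac12$ with $\varphi'(s)=z$, and let $C=e^{\varphi(s)-sz}$. Under the tilt $s$, Chebyshev's inequality gives probability at least $\frac34$ to the event $W=\{|\hat\xi-z|\le2v\}$. Undoing the tilt,
$$P(W)\ge\tfrac34Ce^{-2v|s|}.\tag{5}$$
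By Taylor's theorem, every real $\eta$ satisfies
$$Ee^{(s+\eta)(\hat\xi-z)}\le Ce^{\eta^2v^2/2}.\tag{6}$$
Let $\zeta=\pm L$ be the log-likelihood ratio of the extra vote. For $a\in[0,1]$, we have $\min(1,y)\le y^a$ and $Ee^{-a\zeta}\le e^{-aL}+e^{-(1-a)L}$. Therefore
$$R^*(\ell)\le\big(e^{-aL}+e^{-(1-a)L}\big)\,Ee^{-a(\hat\xi-\ell)}.\tag{7}$$
In the first two cases we show $R^*/\hat R\le\frac83e^{-\kappa}$. This is less than $1/(1+\Lambda)$, so Lemma 5 gives $R^*\le R$.

**Case i)** $\ell\le2v$. Here $z=0$ and $s=-\frac12$. On $W$ we have $\min\{1,e^{\ell-\hat\xi}\}\ge e^{-2v}$, so (5) gives $\hat R\ge\frac34Ce^{-3v}$. Inequality (7) with $a=\frac12$ gives $R^*\le2Ce^{v-L/2}$. Since $L/2-4v\ge4v\sqrt\kappa\ge\kappa$, the claimed ratio follows.

**Case ii)** $\ell>2v$ and $s\le0$. On $W$ we have $\hat\xi\le\ell$, so $\hat R\ge\frac34Ce^{-2v|s|}$. Take $a=|s|+\sqrt\kappa/v\le\frac34$. Then $1-a\ge a/3$, and (6) and (7) give
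$$R^*\le2C\exp\big(\kappa/2+2va-aL/3\big).$$
We have $a\ge\max\{|s|,\sqrt\kappa/v\}$ and $L/3-4v\ge\frac53v\sqrt\kappa$. Hence
$$\frac{R^*}{\hat R}\le\tfrac83\exp\big(\kappa/2-a(L/3-4v)\big)\le\tfrac83e^{-\kappa}.$$

**Case iii)** $\ell>2v$ and $s>0$. Put $a=s+2/v$. Theorem 1 at order $1+a$ gives $Ee^{a\xi}\le Ee^{a\hat\xi}$. By Markov's inequality and (6),
$$1-R\le P(\xi>\ell)\le Ee^{a(\hat\xi-\ell)}\le Ce^{2-2va}=e^{-2}\,Ce^{-2vs}.$$
The extra vote is correct with probability at least $\frac12$, independently of $W$. When both events occur, $\hat\xi+\zeta-\ell\ge L-4v\ge1$. Using $1-e^{-1}\ge\frac12$ and (5),
$$1-R^*=E\big(1-e^{\ell-\hat\xi-\zeta}\big)_+\ge\tfrac3{16}\,Ce^{-2vs}.$$
Since $\frac3{16}>e^{-2}$, we again have $R^*\le R$. Blackwell's criterion proves the first assertion.

For the second, $p_k\le p_{\max}$ implies $L=O(\sqrt{n\log n})$. By Hoeffding's inequality, the majority of an odd number $m$ of independent workers of accuracy $p_0$ errs with probability at most $e^{-2m(p_0-1/2)^2}$. Once $2m(p_0-\frac12)^2\ge L+1$, this majority simulates a vote of log-odds $L$. $\square$

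## C Proof of Theorem 3

Fix the strategy's internal randomness. Suppose that the transcript so far is $X_S=x$ and that the next query is $k$. In the notation of Appendix A, we must output $+$ with probability $\alpha$ if $Y=+$, and with probability $\beta$ if $Y=-$.

From two fresh independent votes, the rules "never", "both are $+$", "at least one is $+$" and "always" realize the pairs
$$(\beta,\alpha)=(0,0),\quad(q^2,p^2),\quad(1-p^2,1-q^2),\quad(1,1).$$
Randomization realizes their convex hull. This is the part of the unit square where
$$0\le\alpha-\beta\le p-q,\qquad\alpha\le r^2\beta,\qquad1-\beta\le r^2(1-\alpha).$$
Lemma 1 gives the first condition. It also gives
$$\frac\alpha\beta\cdot\frac{1-\beta}{1-\alpha}=\frac UV\le r^2.$$
Both factors are at least one, which yields the other two conditions. Each answer can thus be generated with the correct conditional law under both values of $Y$. Induction over the queries completes the proof. $\square$
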